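# Strong-Weak Nonlinear Bilevel Problems: Exact and Generic Existence Results on Sequentially Compact Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** We study strong-weak bilevel problems on sequentially compact sets, the follower's objective being sequentially lower semicontinuous and admitting recovery sequences. For a continuous leader's objective, Aboussoror, Adly and Saissi proved existence of solutions when two one-level problems always have a common solution. We show that a common solution after penalization suffices, even for a lower semicontinuous objective. For a continuous objective, the penalized condition along one minimizing sequence is necessary and sufficient. We then remove the condition at the price of an arbitrarily small continuous cost $g(x)$ on the leader's decision. Given a $\sigma$-compact family of continuous objectives, every $g$ outside a $\sigma$-porous set makes all the corresponding problems solvable. On compact metric spaces, a single $g$ therefore serves all Hölder objectives. On such spaces we also prove well-posedness for a generic objective in each little Hölder space of exponent less than one, and show that this can fail for Lipschitz objectives.

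**Keywords** Bilevel optimization · Marginal functions · Exact penalization · Variational principles · Porosity

**Mathematics Subject Classification** 91A65 · 90C31 · 49J45 · 49K40

## 1 Introduction

Let $A$ and $B$ be nonempty sequentially compact subsets of two Hausdorff topological spaces. Given a leader's objective $F$ on $A\times B\times B$ and a follower's objective $f$ on $A\times B$, consider the strong-weak Stackelberg problem

$$S(F):\qquad \min_{x\in A}\ \inf_{y\in\mathcal M(x)}\ \sup_{z\in\mathcal M(x)}F(x,y,z),$$

in which $\mathcal M(x)$ denotes the set of solutions of

$$\mathcal P(x):\qquad \min_{z\in B}f(x,z).$$

This model is due to Aboussoror and Loridan [3]. The choice $F(x,y,z)=\alpha\hat F(x,y)+(1-\alpha)\hat F(x,z)$ describes a follower who cooperates to a degree $\alpha\in[0,1]$. It gives the weak (pessimistic) problem for $\alpha=0$ and the strong (optimistic) one for $\alpha=1$. Compactness and smoothness do not guarantee a solution, as an example of a familiar type shows.

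*Example 1* Let $A=B=[0,1]$ and $f(x,z)=xz$. Then $\mathcal M(0)=[0,1]$ and $\mathcal M(x)=\{0\}$ for $x>0$. Let $F$ be continuous and strictly increasing in each variable, for instance $F_0=x+y+z$. The leader's cost is $F(x,0,0)$ at $x>0$ and $F(0,0,1)$ at $x=0$. Its infimum $F(0,0,0)$ is not attained.

Let us review what is known. The usual way to exclude such examples is to assume lower semicontinuity of $\mathcal M(\cdot)$ or of the leader's marginal function; see [12, Section 2] and [13, Section 4.4] for recent discussions. Aboussoror, Adly and Saissi [2, Theorem 3], extending [1], used a different hypothesis:

**(CS)** For every $(x,y)\in A\times B$, some $z$ solves both $\max_{z\in B}F(x,y,z)$ and $\mathcal P(x)$.

They proved that $S(F)$ has a solution when (CS) holds, $F$ is sequentially continuous, the follower's space is first countable, and $f$ satisfies assumptions (H1) and (H2) of Section 2. Condition (CS) is restrictive, since it requires the follower's optimal replies to include the worst point of all of $B$ for the leader.

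Another line of work perturbs the objective. Gaumont, Kamburova and Revalski [9, Theorems 3.3 and 3.4] prove generic well-posedness of weak problems on spaces that need not be compact, but they require the constraint multifunction to be both upper and lower semicontinuous. Ivanov, Kenderov and Revalski [10] prove generic attainment of the supremum of a lower semicontinuous function. This applies to one fixed weak problem with continuous data on compact metric spaces, whose marginal function is upper semicontinuous. It is the closest predecessor of our Theorem 2 that we know. However, the marginal function of a strong-weak problem may be neither upper nor lower semicontinuous (Remark 2). For the minimization of lower semicontinuous functions, $\sigma$-porous exceptional sets were obtained by Deville and Revalski [6], and a common perturbation for a convergent sequence of functions was studied by Topalova and Zlateva [14].

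We keep (H1) and (H2), and obtain the following results. Continuity and semicontinuity are meant sequentially.

1. We replace (CS) by a penalized condition, of which (CS) is the case of zero penalty. It gives existence for lower semicontinuous $F$, without first countability. For continuous $F$, its validity along one minimizing sequence is equivalent to existence. Its validity on the whole graph of $\mathcal M$ is then equivalent to the solvability of $S(F+g)$ for all continuous $g(x,y)$ (Theorem 1).

2. We drop the condition altogether. For a given $\sigma$-compact family of continuous objectives, every continuous $g(x)$ outside a $\sigma$-porous set makes $S(F+g)$ solvable for all $F$ in the family at once. Lower semicontinuous objectives are allowed when $B$ is metrizable (Theorem 2). In particular, on compact metric spaces, each follower admits an arbitrarily small $g$ that works for every Hölder objective.

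3. On compact metric spaces, $S(F)$ is well-posed for a generic $F$ in the little Hölder space of any exponent less than one. More generally, for a concave modulus $\omega$, the corresponding statement holds for all followers exactly when $\omega(t)/t\to+\infty$ as $t\downarrow0$ (Theorem 3).

No convexity and no lower semicontinuity of $\mathcal M(\cdot)$ are assumed.

Section 2 contains the facts about the lower level that we need. Section 3 proves the three theorems and gives examples on their sharpness. Section 4 concludes.

## 2 The Lower Level Problem: Preliminary Results

From now on, *closed*, *compact*, *continuous* and *semicontinuous* are understood in the sequential sense. For a compact set $Z$, we write $C(Z)$ for the Banach space of continuous real functions on $Z$, with the supremum norm $\|\cdot\|$. A function of some of the variables $x,y,z$ is also regarded as a function of all three.

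We allow $f:A\times B\to\mathbb R\cup\{+\infty\}$, provided that $f(x,\cdot)\not\equiv+\infty$ for every $x$. The following assumptions, which are (2.1) and (2.3) of [2], hold throughout the paper, except in Example 5.

- **(H1)** $f$ is lower semicontinuous on $A\times B$.
- **(H2)** If $x_n\to x$ in $A$ and $z\in B$, there are $z_n\to z$ in $B$ with $\limsup_n f(x_n,z_n)\le f(x,z)$.

*Remark 1* Both assumptions hold if $f$ is real-valued and continuous. By using the value $+\infty$, one may add to such an $f$ a constraint $z\in K(x)$, where $K$ has nonempty values, has closed graph and is lower semicontinuous.

Set

$$v(x)=\min_{z\in B}f(x,z),\qquad r(x,z)=f(x,z)-v(x),\qquad \Gamma=\{(x,y)\in A\times B: y\in\mathcal M(x)\}.$$

For $G\in C(A\times B\times B)$ and an integer $k\ge1$, set

$$P_kG(x,y)=\max_{z\in B}\{G(x,y,z)-k\,r(x,z)\}.$$

These extrema are finite and attained, by (H1) and the compactness of $B$. The next proposition is standard in penalty methods. We prove it because no countability assumption is made here.

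**Proposition 1**

*i) The function $v$ is continuous, and the sets $\Gamma$ and $\mathcal M(x)$ are nonempty and compact.*

*ii) For $G\in C(A\times B\times B)$, the functions $P_kG$ are continuous, satisfy $\|P_kG\|\le\|G\|$, and decrease pointwise to $\max_{z\in\mathcal M(x)}G(x,y,z)$.*

*Proof* Put $m(x,y)=\max_{z\in B}\{G(x,y,z)-kf(x,z)\}$, and let $(x_n,y_n)\to(x,y)$. Take a subsequence along which $m(x_n,y_n)$ tends to its upper limit and the corresponding maximizers converge to some $z$. By (H1),

$$\limsup_n m(x_n,y_n)\le G(x,y,z)-kf(x,z)\le m(x,y).$$

Applying (H2) to a maximizer at $(x,y)$ gives $\liminf_n m(x_n,y_n)\ge m(x,y)$. Thus $m$ is continuous.

The case $G=0$ shows that $v$ is continuous. Hence $P_kG=m+kv$ is continuous and $r$ is lower semicontinuous. Since $\Gamma=\{r\le0\}$, i) follows.

As $r\ge0$ and $r=0$ on $\Gamma$, the sequence $(P_kG)$ is nonincreasing and

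$$\max_{z\in\mathcal M(x)}G(x,y,z)\le P_kG(x,y)\le\|G\|.$$

A maximizer $z_k$ in the definition of $P_kG(x,y)$ therefore satisfies $r(x,z_k)\le2\|G\|/k$. A subsequence of $(z_k)$ converges to some $z\in\mathcal M(x)$, and $\lim_kP_kG(x,y)\le G(x,y,z)$. □

For $\varphi\in C(B)$, define

$$\mu_\varphi(x)=\max_{z\in\mathcal M(x)}\varphi(z).$$

Proposition 1 gives

$$P_k\varphi\in C(A),\qquad \|P_k\varphi\|\le\|\varphi\|,\qquad P_k\varphi\downarrow\mu_\varphi. \tag{1}$$

In particular, $\mu_\varphi$ is bounded and upper semicontinuous. Its jumps will be used to measure the failure of lower semicontinuity of $\mathcal M(\cdot)$.

## 3 The First Level Problem: Exact and Generic Existence

Let $F:A\times B\times B\to\mathbb R$ be lower semicontinuous, and set

$$w_F(x,y)=\sup_{z\in\mathcal M(x)}F(x,y,z),\qquad u_F(x)=\inf_{y\in\mathcal M(x)}w_F(x,y).$$

These functions are bounded below and may take the value $+\infty$. A solution of $S(F)$ is a minimizer of $u_F$ on $A$. A *minimizing sequence* of $S(F)$ is a sequence $(x_n)$ with $u_F(x_n)\to\inf_Au_F$.

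*Remark 2*

1) The function $w_F(x,\cdot)$ is a supremum of lower semicontinuous functions, so the infimum defining $u_F(x)$ is attained. Hence $S(F)$ has a solution if and only if $w_F$ attains its infimum on $\Gamma$.

2) If $|F-F'|\le\delta$, then $u_F-\delta\le u_{F'}\le u_F+\delta$. Moreover, $w_{F+g}=w_F+g$ for $g\in C(A\times B)$, and $u_{F+g}=u_F+g$ for $g\in C(A)$.

3) Let $A=B=[0,1]$, $f=x(1-x)z$ and $F=(1-x)z-xy$. Then $u_F=0$ on $]0,1[$, while $u_F(0)=1$ and $u_F(1)=-1$. So $u_F$ need not be semicontinuous in either direction.

### 3.1 The Penalized Condition: An Exact Criterion

**Definition 1** A *gauge* is a continuous nondecreasing function $\omega:[0,+\infty[\to[0,+\infty[$ with $\omega(0)=0$. We put $\omega(+\infty)=+\infty$. We denote by $\Gamma_\omega(F)$ the set of $(x,y)\in\Gamma$ for which the problems

$$\max_{z\in B}\{F(x,y,z)-\omega(f(x,z)-v(x))\}\qquad\text{and}\qquad\min_{z\in B}f(x,z)$$

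have a common solution.

Penalization by $f-v$ is classical; see Ye and Zhu [15], and the treatment of Molodtsov's method by Loridan and Morgan [11]. Allowing an arbitrary gauge is what makes the condition necessary as well as sufficient.

**Lemma 1** *Let $\beta:\,]0,+\infty[\to[0,+\infty[$ be nondecreasing, with $\beta(t)\to0$ as $t\downarrow0$. Then some gauge satisfies $\omega\ge\beta$ on $]0,+\infty[$.*

*Proof* For $t>0$, put $\omega(t)=t^{-1}\int_t^{2t}\beta(s)\,ds=\int_1^2\beta(ts)\,ds$. The first expression is continuous and the second is nondecreasing. Also $\beta(t)\le\omega(t)\le\beta(2t)$. □

**Proposition 2** *Let $F$ be continuous. Let $D\subset\Gamma$ be nonempty and compact, and assume that the restriction of $w_F$ to $D$ is lower semicontinuous. Then $D\subset\Gamma_\omega(F)$ for some gauge $\omega$.*

*Proof* For $t>0$, put

$$\beta(t)=\sup\{F(x,y,z)-w_F(x,y):(x,y)\in D,\ z\in B,\ r(x,z)\le t\}.$$

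This function is nondecreasing, with values in $[0,2\|F\|]$.

Suppose that $\beta(t)>\delta>0$ for all $t>0$. Then there are $(x_n,y_n)\in D$ and $z_n\in B$ with $r(x_n,z_n)\le1/n$ and $F(x_n,y_n,z_n)>w_F(x_n,y_n)+\delta$. A subsequence converges to some $(x,y,z)$ with $(x,y)\in D$, $z\in\mathcal M(x)$ and $F(x,y,z)\ge w_F(x,y)+\delta$. This is impossible, so $\beta(t)\to0$ as $t\downarrow0$.

Take $\omega\ge\beta$ from Lemma 1. For $(x,y)\in D$, we have

$$F(x,y,z)-\omega(r(x,z))\le w_F(x,y)\qquad\text{for all }z\in B.$$

Equality holds at any maximizer of $F(x,y,\cdot)$ on $\mathcal M(x)$, which is therefore a common solution. □

**Proposition 3** *Let $F$ be continuous, and assume that the restriction of $w_F$ to $\Gamma$ is not lower semicontinuous. For every nonempty compact set $K\subset C(A\times B)$, there is $g\in C(A\times B)$ such that none of the problems $S(F+g+h)$, $h\in K$, has a solution.*

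*Proof* Write $w=w_F$, and choose $p_n\to p$ in $\Gamma$ with $\lim_nw(p_n)<w(p)$. For $q\in A\times B$, put

$$\rho(q)=\sum_{k\ge1}2^{-k}|P_kF(q)-P_kF(p)|+\max_{h\in K}|h(q)-h(p)|.$$

The series converges uniformly, and the last term is a uniform limit of maxima over finite subsets of $K$. Thus $\rho$ is continuous. We have $\rho(p)=0$, and $\rho(q)=0$ implies $w(q)=w(p)$ by Proposition 1.

For $t>0$, let $m(t)=\inf\{w(q):q\in\Gamma,\ \rho(q)\le t\}$. This function is bounded and nonincreasing. Put $\ell=\lim_{t\downarrow0}m(t)$. Since $\rho(p_n)\to0$, we have $\ell<w(p)$. By Lemma 1, choose a gauge $\omega\ge\ell-m$, and set

$$g=\omega\circ\rho+2\rho.$$

Let $h\in K$ and $q\in\Gamma$. If $t=\rho(q)>0$, then

$$(w+g+h)(q)\ge m(t)+\omega(t)+2t+h(p)-t>\ell+h(p).$$

If $\rho(q)=0$, then $(w+g+h)(q)=w(p)+h(p)>\ell+h(p)$.

On the other hand, there are $q_n\in\Gamma$ with $\rho(q_n)\le1/n$ and $w(q_n)\le\ell+1/n$. They satisfy $\limsup_n(w+g+h)(q_n)\le\ell+h(p)$. Hence the infimum of $w+g+h$ on $\Gamma$ equals $\ell+h(p)$ and is not attained. Remark 2 completes the proof. □

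**Theorem 1** *Assume (H1) and (H2).*

*i) Let $F$ be lower semicontinuous. Suppose that, for some gauge $\omega$, the set $\Gamma_\omega(F)$ contains a sequence $(x_n,y_n)$ with $w_F(x_n,y_n)\to\inf_\Gamma w_F$. Then $S(F)$ has a solution. This applies in particular if $\Gamma_\omega(F)=\Gamma$.*

*ii) If $F$ is continuous, the existence of such a gauge and such a sequence is also necessary for $S(F)$ to have a solution.*

*iii) If $F$ is continuous, the following statements are equivalent:*

- *(a) $\Gamma_\omega(F)=\Gamma$ for some gauge $\omega$;*
- *(b) $S(F+g)$ has a solution for every $g\in C(A\times B)$;*
- *(c) the restriction of $w_F$ to $\Gamma$ is lower semicontinuous.*

*Proof* i) Passing to a subsequence, we may assume that $(x_n,y_n)\to(x,y)\in\Gamma$. Let $z\in\mathcal M(x)$. By (H2) and the continuity of $v$, there are $z_n\to z$ with $r(x_n,z_n)\to0$. Let $\zeta_n$ be a common solution at $(x_n,y_n)$. Since $\zeta_n\in\mathcal M(x_n)$,

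$$F(x_n,y_n,z_n)-\omega(r(x_n,z_n))\le F(x_n,y_n,\zeta_n)\le w_F(x_n,y_n).$$

Taking lower limits gives $F(x,y,z)\le\inf_\Gamma w_F$. As $z\in\mathcal M(x)$ is arbitrary, $(x,y)$ minimizes $w_F$ on $\Gamma$.

ii) By Remark 2, $w_F$ has a minimizer $p$ on $\Gamma$. Apply Proposition 2 with $D=\{p\}$ and take the constant sequence.

iii) We have $\Gamma_\omega(F+g)=\Gamma_\omega(F)$, so (a) implies (b) by i). Proposition 3 with $K=\{0\}$ shows that (b) implies (c). Proposition 2 with $D=\Gamma$ shows that (c) implies (a). □

*Remark 3* Condition (CS) gives $\Gamma_\omega(F)=\Gamma$ for $\omega=0$. Thus part i) contains [2, Theorem 3], and removes from it the upper semicontinuity of $F$ and first countability. Both removals matter for weak topologies in infinite dimensions, where a norm is only lower semicontinuous. If $F$ is continuous and $\mathcal M(\cdot)$ is lower semicontinuous, then (c) holds, so this classical case is covered as well.

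*Example 2* Let $A=[0,1]$, $B=[0,1]^2$, and

$$f(x,z)=xz_1+z_2^2,\qquad F(x,y,z)=J(x,y)-z_1+z_2,$$

where $J$ is any real lower semicontinuous function. Here $\mathcal M(0)=[0,1]\times\{0\}$ and $\mathcal M(x)=\{(0,0)\}$ for $x>0$, so $\mathcal M(\cdot)$ is not lower semicontinuous. The only maximizer of $F(x,y,\cdot)$ is $(0,1)$, so (CS) fails at every point. However,

$$-z_1+z_2-\sqrt{xz_1+z_2^2}\le0,$$

with equality at $z=(0,0)$. Hence $\Gamma_\omega(F)=\Gamma$ for $\omega(t)=\sqrt t$, and $S(F)$ has a solution. No linear gauge would do, since $z_2-kz_2^2>0$ for small $z_2>0$.

The solvable problem given in [2, Example 5] as lying outside (CS) is also covered, with $\omega(t)=t/4$ and the common solution $z=-x$.

### 3.2 The Perturbed Problem: Existence Without a Common Solution

We now impose no relation between $F$ and $f$. Adding a function $g(x)$ to $F$ changes neither (CS) nor the jumps of $u_F$. We shall show that, for most $g$, minimizing sequences nevertheless avoid these jumps.

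**Definition 2**

1) A subset $E$ of a Banach space is *porous* if there is $\lambda>0$ such that every closed ball, of any radius $s>0$, contains a closed ball of radius $\lambda s$ disjoint from $E$. A countable union of porous sets is *$\sigma$-porous*.

2) A family $\mathcal U$ of functions with values in $\mathbb R\cup\{+\infty\}$ is *totally bounded* if, for every $\delta>0$, it has finitely many members $u_i$ such that each $u\in\mathcal U$ satisfies $u_i-\delta\le u\le u_i+\delta$ for some $i$.

Porous sets are nowhere dense. The complement of a $\sigma$-porous set therefore contains a dense $G_\delta$ set, and in particular elements of arbitrarily small norm.

The next proposition is the main step. It assumes no semicontinuity of the functions being minimized.

**Proposition 4** *Let $\mathcal U$ be a totally bounded family of functions $A\to\mathbb R\cup\{+\infty\}$, each bounded below and not identically $+\infty$. Let $\varphi\in C(B)$ and $\eta>0$. Denote by $E(\mathcal U,\varphi,\eta)$ the set of $g\in C(A)$ for which there are $u\in\mathcal U$ and $x_n\to x$ in $A$ with*

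$$(u+g)(x_n)\to\inf_A(u+g)\qquad\text{and}\qquad\liminf_n\mu_\varphi(x_n)\le\mu_\varphi(x)-\eta.$$

*Then $E(\mathcal U,\varphi,\eta)$ is porous in $C(A)$.*

*Proof* Write $\mu=\mu_\varphi$ and $h_k=P_k\varphi$. Fix $g\in C(A)$ and $t>0$, and put $\delta=t\eta/8$. By (1) and an interchange of two infima,

$$\inf_A(u+g+th_k)\ \downarrow\ \inf_A(u+g+t\mu)\qquad\text{for every }u\in\mathcal U.$$

All these infima are finite, and they change by at most $\varepsilon$ when $u$ changes uniformly by at most $\varepsilon$. Since $\mathcal U$ is totally bounded, the convergence is uniform on $\mathcal U$. Choose $k$ such that

$$\inf_A(u+g+th_k)\le\inf_A(u+g+t\mu)+\delta\qquad\text{for all }u\in\mathcal U. \tag{2}$$

Let $g'\in C(A)$ satisfy $\|g'-g-th_k\|\le\delta$. Let $u\in\mathcal U$, and let $x_n\to x$ be a minimizing sequence of $u+g'$. For large $n$, the value $u(x_n)$ is finite and, using (2) in the last step,

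$$\begin{aligned}
(u+g+th_k)(x_n)&\le(u+g')(x_n)+\delta\\
&\le\inf_A(u+g')+2\delta\\
&\le\inf_A(u+g+th_k)+3\delta\\
&\le(u+g+t\mu)(x_n)+4\delta.
\end{aligned}$$

Hence $\mu(x_n)\ge h_k(x_n)-\eta/2$. Since $h_k$ is continuous and $h_k\ge\mu$,

$$\liminf_n\mu(x_n)\ge h_k(x)-\eta/2\ge\mu(x)-\eta/2.$$

Thus $g'\notin E(\mathcal U,\varphi,\eta)$.

We have found a ball of radius $t\eta/8$ that misses this set and lies in the ball of center $g$ and radius $t(\|\varphi\|+\eta/8)$. As $g$ and $t$ are arbitrary, the set is porous, with $\lambda=\eta/(8\|\varphi\|+\eta)$. □

We next reduce lower semicontinuity to countably many scalar tests. This device goes back to Fort's theorem on the continuity points of multifunctions [8].

**Proposition 5** *Let $\mathcal F$ be a family of real lower semicontinuous functions on $A\times B\times B$. Assume either that $\mathcal F$ is a separable subset of $C(A\times B\times B)$, or that $B$ is metrizable. Then there is a countable set $\Phi\subset C(B)$ with the following property. If $x_n\to x$ in $A$ and*

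$$\liminf_n\mu_\varphi(x_n)\ge\mu_\varphi(x) \tag{3}$$

*for all $\varphi\in\Phi$, then $\liminf_nu_F(x_n)\ge u_F(x)$ for all $F\in\mathcal F$.*

*Proof* We first choose $\Phi$. If $B$ is metrizable, it is a compact metric space, and we take $\Phi$ countable and dense in $C(B)$.

In the other case, let $F$ be continuous and $(x_n,y_n)\to(x,y)$. Then

$$\|F(x_n,y_n,\cdot)-F(x,y,\cdot)\|\to0. \tag{4}$$

Indeed, otherwise $|F(x_n,y_n,z_n)-F(x,y,z_n)|$ would stay away from zero along a subsequence on which $z_n$ converges, contradicting continuity. By (4), the sections $F(x,y,\cdot)$ of one function $F$ form a compact subset of $C(B)$. Since $\mathcal F$ is separable, the set of all sections of all its members is separable. We take $\Phi$ countable and dense in that set.

Now assume (3) for all $\varphi\in\Phi$. Since $|\mu_\varphi-\mu_\psi|\le\|\varphi-\psi\|$, it holds for all $\varphi$ in the closure of $\Phi$. It also holds along subsequences.

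Fix $F\in\mathcal F$, and choose $y_n\in\mathcal M(x_n)$ with $w_F(x_n,y_n)=u_F(x_n)$. Passing to a subsequence, we may assume that $u_F(x_n)$ tends to its lower limit $\ell$ and that $y_n\to y\in\mathcal M(x)$. It suffices to prove that $w_F(x,y)\le\ell$.

In the continuous case, take $\varphi=F(x,y,\cdot)$. Then

$$w_F(x_n,y_n)\ge\mu_\varphi(x_n)-\|F(x_n,y_n,\cdot)-\varphi\|,$$

so (3) and (4) give $\ell\ge\mu_\varphi(x)=w_F(x,y)$.

In the metrizable case, let $z\in\mathcal M(x)$ and take $\varphi=-d(\cdot,z)$. By (3), there are $z_n\in\mathcal M(x_n)$ with $z_n\to z$. Hence $F(x,y,z)\le\liminf_nF(x_n,y_n,z_n)\le\ell$. Taking the supremum over $z$ finishes the proof. □

We can now prove the main result.

**Theorem 2** *Assume (H1) and (H2). Let $\mathcal F$ be a countable union of totally bounded families of real lower semicontinuous functions on $A\times B\times B$. Assume that all members of $\mathcal F$ are continuous, or that $B$ is metrizable. Then there is a $\sigma$-porous set $E\subset C(A)$ such that, for every $g\in C(A)\setminus E$ and every $F\in\mathcal F$:*

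*i) the problem $S(F+g)$ has a solution;*

*ii) the limit of every convergent minimizing sequence of $S(F+g)$ is a solution.*

*Proof* Write $\mathcal F=\bigcup_j\mathcal F_j$ with each $\mathcal F_j$ totally bounded. If its members are continuous, $\mathcal F$ is separable. In both cases, Proposition 5 provides a countable set $\Phi$. By Remark 2, the families

$$\mathcal U_j=\{u_F:F\in\mathcal F_j,\ u_F\not\equiv+\infty\}$$

are totally bounded. By Proposition 4, the set

$$E=\bigcup_j\ \bigcup_{\varphi\in\Phi}\ \bigcup_{i\ge1}E(\mathcal U_j,\varphi,1/i)$$

is $\sigma$-porous.

Let $g\notin E$ and $F\in\mathcal F$. If $u_F\equiv+\infty$, every point is a solution. Otherwise, let $x_n\to x$ be a minimizing sequence of $u_F+g$. By the definition of $E$, (3) holds for every $\varphi\in\Phi$. Proposition 5 gives

$$(u_F+g)(x)\le\liminf_n(u_F+g)(x_n)=\inf_A(u_F+g).$$

This proves ii). Since $A$ is compact, a convergent minimizing sequence exists, and i) follows. □

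In particular, the hypotheses of [2, Theorem 3] with (CS) deleted imply that $S(F+g)$ is solvable for all $g$ outside a $\sigma$-porous set. The uniformity in $F$ gives more.

**Corollary 1** *Assume (H1) and (H2).*

*i) Let $A$ and $B$ be compact metric spaces. There is a $\sigma$-porous set $E\subset C(A)$, depending only on $A$, $B$ and $f$, such that $S(F+g)$ has a solution for every $g\notin E$ and every Hölder function $F$, of any exponent and any constant.*

*ii) Let $\hat F\in C(A\times B)$. For every $g$ outside a $\sigma$-porous subset of $C(A)$, the problem*

$$\min_{x\in A}\Big\{g(x)+\alpha\min_{y\in\mathcal M(x)}\hat F(x,y)+(1-\alpha)\max_{z\in\mathcal M(x)}\hat F(x,z)\Big\}$$

*has a solution for every $\alpha\in[0,1]$.*

*Proof* For i), let $\mathcal F_j$ consist of the functions bounded by $j$ that are Hölder with exponent $1/j$ and constant $j$. These families are totally bounded by the Arzelà–Ascoli theorem, and they exhaust the Hölder functions. For ii), the objectives form a segment in $C(A\times B\times B)$. □

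The same perturbations make regularization converge. For $\epsilon>0$, let $N_\epsilon(x)$ be any sets with

$$\mathcal M(x)\subset N_\epsilon(x)\subset\{z\in B:r(x,z)\le\epsilon\},$$

and put $u_{F,\epsilon}(x)=\inf_{y\in\mathcal M(x)}\sup_{z\in N_\epsilon(x)}F(x,y,z)$. The regularization of [2] is the case where $N_\epsilon(x)$ is the sequential closure of the set of strict $\epsilon$-solutions.

**Corollary 2** *In Theorem 2, let $g\notin E$ and let $F\in\mathcal F$ be continuous. Suppose that $\epsilon_n\downarrow0$ and*

$$(u_{F,\epsilon_n}+g)(x_n)-\inf_A(u_{F,\epsilon_n}+g)\to0.$$

*Then the limit of every convergent subsequence of $(x_n)$ solves $S(F+g)$.*

*Proof* For $(x,y)\in\Gamma$ and all $k$, we have $u_F(x)\le u_{F,\epsilon}(x)\le P_kF(x,y)+k\epsilon$. Consequently,

$$\limsup_n(u_F+g)(x_n)\le P_kF(x,y)+g(x).$$

Let $k\to\infty$ and take the infimum over $\Gamma$. By Proposition 1, $(x_n)$ is a minimizing sequence of $S(F+g)$, and Theorem 2 applies. □

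The next three examples show in which respects Theorem 2 cannot be strengthened.

*Example 3* (The family and the exceptional set) Take $f$ and $F_0$ from Example 1. No $g$ serves all continuous objectives, since it fails for $F=F_0-g$.

Next, let $K\subset C([0,1])$ be nonempty and compact, and put $g(x)=\max_{h\in K}|h(x)-h(0)|$. For $h\in K$, the function $u_{F_0}+g+h$ exceeds $h(0)$ everywhere and tends to $h(0)$ as $x\downarrow0$. So the exceptional set for $\mathcal F=\{F_0\}$ contains a translate of every compact set. Every Borel probability measure on $C([0,1])$ gives positive mass to some compact set. Hence "$\sigma$-porous" cannot be replaced by "Haar null" in the sense of Christensen [5].

*Example 4* (The regularity of $g$) Let $\omega$ be any gauge, $A=B=[0,1]$ and $F=z$. We construct a $C^\infty$ function $f$, convex in $z$, such that $S(F+g)$ has no solution whenever

$$|g(x)-g(x')|\le k\,\omega(|x-x'|)\qquad\text{for some integer }k\ge1\text{ and all }x,x'. \tag{5}$$

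Replacing $\omega(t)$ by $\omega(t)+t$, we may assume that $\omega(t)>0$ for $t>0$. Let $(q_j)_{j\ge1}$ be dense in $]0,1[$, and put

$$m(x)=\frac12-\frac1{2\sqrt{\omega(1)}}\sum_{j\ge1}2^{-j}\sqrt{\omega\big((x-q_j)^+\big)}.$$

This function is continuous, with values in $[0,1/2]$. The sets

$$T_k=\{x\in A:m(x')\ge m(x)-k\,\omega(|x-x'|)\text{ for all }x'\in A\}$$

are closed. They contain no $q_j$, because $m(q_j+t)\le m(q_j)-c_j\sqrt{\omega(t)}$ for small $t>0$, with $c_j>0$. Let $\mathbf 1_{T_k}$ equal $1$ on $T_k$ and $0$ elsewhere, and set

$$b=m+\sum_{k\ge1}2^{-k-1}\mathbf 1_{T_k}.$$

Then $b$ is upper semicontinuous, $m\le b\le1$, and $b(q_j)=m(q_j)$ for all $j$.

We realize $b$ as a marginal function by means of Whitney's theorem on zero sets of smooth functions, as done in [4]. Choose a $C^\infty$ function $\psi\ge0$ on $\mathbb R^2$ whose zero set is the closed set $\{(x,z):x\in A,\ 0\le z\le b(x)\}$. Put

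$$f(x,z)=\int_0^z(z-s)\psi(x,s)\,ds.$$

Then $f$ is $C^\infty$ and convex in $z$. Moreover, $\mathcal M(x)=[0,b(x)]$ and $u_F=b$.

Let $g$ satisfy (5). By density of $(q_j)$, we have $\inf(b+g)=\min(m+g)$. A solution $\bar x$ would therefore minimize $m+g$ and satisfy $b(\bar x)=m(\bar x)$. But by (5), every minimizer of $m+g$ lies in $T_k$, where $b>m$. So there is no solution.

Thus no modulus of continuity for $g$ can be prescribed in Theorem 2 independently of the follower. In particular, the Lipschitz perturbations of Ekeland's principle [7] do not suffice.

*Example 5* (Assumption (H2) cannot be deleted) Let $A=B=[0,1]$ and $F=z$. Put $f(p/q,1/q)=-1/q$ for each irreducible fraction $p/q\in A$, and $f=0$ elsewhere. The sets $\{f\le c\}$ with $c<0$ are finite, so (H1) holds. We have $u_F(p/q)=1/q$, and $u_F=1$ at irrational points. For every $g\in C(A)$, the infimum of $u_F+g$ is $\min g$, and it is not attained.

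### 3.3 Hölder Objectives: The Threshold for Generic Existence

In contrast with Example 4, regular perturbations do suffice if they may depend on all three variables.

Let $A$ and $B$ be compact metric spaces, and give $A\times B\times B$ the sum metric $d$. For a concave gauge $\omega\not\equiv0$, put

$$\|F\|_\omega=\|F\|+\sup_{p\ne q}\frac{|F(p)-F(q)|}{\omega(d(p,q))}.$$

The functions of finite norm form a Banach space. Let $\Lambda_\omega$ be the closure of the Lipschitz functions in it. For $\omega(t)=t^\alpha$ with $0<\alpha<1$, this is the little Hölder space. We call $S(F)$ *well-posed* if it has a unique solution and every minimizing sequence converges to it.

**Proposition 6** *Assume that $\omega(t)/t\to+\infty$ as $t\downarrow0$. For $\varphi\in C(B)$ and $\eta>0$, let $\mathcal G(\varphi,\eta)$ be the set of $F\in\Lambda_\omega$ for which there are $\gamma\in\mathbb R$ and a closed ball $D\subset A$ of radius at most $\eta$ such that:*

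- *$\mu_\varphi\le\gamma+\eta$ on $D$;*
- *every minimizing sequence of $S(F)$ eventually lies in $D\cap\{\mu_\varphi\ge\gamma\}$.*

*Then the interior of $\mathcal G(\varphi,\eta)$ is dense in $\Lambda_\omega$.*

*Proof* It suffices to approximate a Lipschitz function $F$, with constant $L>0$, by interior points. Fix $s>0$ and put

$$m=\inf_Au_F,\qquad\gamma=\inf\{\mu_\varphi(x):u_F(x)<m+s\}.$$

Choose $x_0$ with $a:=u_F(x_0)<m+s$ and $\mu_\varphi(x_0)<\gamma+\eta$. By upper semicontinuity, $\mu_\varphi<\gamma+\eta$ on a closed ball $D$ of center $x_0$ and radius $R\in\,]0,\eta]$. Define

$$\theta(t)=\min(t,m)+(t-a)^+,\qquad F_s(x,y,z)=\theta(F(x,y,z))+s\,d(x,x_0).$$

The function $F_s$ is Lipschitz. Since $\theta$ is continuous and nondecreasing, it commutes with the supremum and the infimum defining $u_F$. Hence

$$u_{F_s}(x)=m+(u_F(x)-a)^++s\,d(x,x_0), \tag{6}$$

and $\inf_Au_{F_s}=u_{F_s}(x_0)=m$.

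Put $\kappa=\frac13\min(m+s-a,\,sR)>0$. Let $F'\in\Lambda_\omega$ satisfy $\|F'-F_s\|_\omega<\kappa$, and let $(x_n)$ be a minimizing sequence of $S(F')$. By Remark 2, $\limsup_nu_{F_s}(x_n)\le m+2\kappa$. By (6), for large $n$ we have $u_F(x_n)<m+s$ and $d(x_n,x_0)<R$. So $\mu_\varphi(x_n)\ge\gamma$ and $x_n\in D$. Thus $F_s$ is an interior point of $\mathcal G(\varphi,\eta)$.

It remains to estimate $F_s-F$. The function $t\mapsto t-\theta(t)$ is $1$-Lipschitz, with values in $[0,s]$. Also $t/\omega(t)$ is nondecreasing, by concavity. Therefore

$$\|\theta\circ F-F\|_\omega\le s+\sup_{t>0}\frac{\min(s,Lt)}{\omega(t)}\le s+\frac{s}{\omega(s/L)},$$

which tends to $0$ as $s\downarrow0$. The norm $\|d(\cdot,x_0)\|_\omega$ is bounded independently of $x_0$. Hence $\|F_s-F\|_\omega\to0$. □

**Theorem 3** *Let $\omega\not\equiv0$ be a concave gauge.*

*i) Suppose that $\omega(t)/t\to+\infty$ as $t\downarrow0$. For all compact metric spaces $A,B$ and every $f$ satisfying (H1) and (H2), the problem $S(F)$ is well-posed for all $F$ in a dense $G_\delta$ subset of $\Lambda_\omega$.*

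*ii) Otherwise, for $A=B=[0,1]$ and $f(x,z)=xz$, the problem $S(F)$ has no solution for any $F$ in some nonempty open subset of $\Lambda_\omega$.*

*Proof* i) Let $\Phi$ be countable and dense in $C(B)$, as in the proof of Proposition 5. By Proposition 6 and Baire's theorem, the intersection of the interiors of the sets $\mathcal G(\varphi,1/i)$, for $\varphi\in\Phi$ and $i\ge1$, is a dense $G_\delta$ set. Let $F$ belong to it, and let $(x_n)$ be a minimizing sequence of $S(F)$.

The sequence eventually lies in balls of arbitrarily small radius. So it is a Cauchy sequence and converges to some $x$. For each $\varphi$ and $i$, the point $x$ lies in the corresponding closed ball $D$. Hence

$$\liminf_n\mu_\varphi(x_n)\ge\gamma\ge\mu_\varphi(x)-1/i.$$

Thus (3) holds, and $x$ is a solution by Proposition 5. Two distinct solutions, taken alternately, would form a divergent minimizing sequence. So the solution is unique.

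ii) By concavity, $\omega(t)/t$ now lies between two positive constants on $]0,3]$. Thus $\|\cdot\|_\omega$ is equivalent to the Lipschitz norm. If $F-F_0$ has Lipschitz constant less than $1$, where $F_0=x+y+z$, then $F$ is strictly increasing in each variable. Example 1 applies. □

## 4 Conclusion

Under the compactness and lower level assumptions of [2], the common solution hypothesis can be replaced by a penalized one, which is exact for continuous objectives. For such objectives, and for lower semicontinuous ones when $B$ is metrizable, the hypothesis can also be deleted after an arbitrarily small change of the leader's cost. The admissible changes fill the complement of a $\sigma$-porous set, and each of them serves a whole prescribed countable union of totally bounded families of objectives. Example 1 shows that some change is unavoidable. On compact metric spaces, existence is also generic in every little Hölder space of exponent less than one, whereas nonexistence can be stable under Lipschitz perturbations.

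The index $k$ in (2) was obtained without a quantitative bound. Estimating it for structured followers would turn the proof of Theorem 2 into an explicit construction of $g$.
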